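# Counting the Exceptions Forced by Impossibility Theorems for Ranking Sets of Objects

Claude

*Autonomous unpublished manuscript*

## Abstract

Geist and Endriss found 84 impossibility theorems among 20 axioms for extending a linear order on $n$ objects to a ranking of the nonempty sets of those objects. We ask how far these theorems can be strengthened: how many sets must be left unranked before the axioms become satisfiable on the rest? We show that every inconsistent combination of the axioms falls into one of five explicit classes. In four of them the answer is, respectively, $n-O(1)$, $(\frac12+o(1))n^2$, $\Theta(2^{n/2})$ and $\Theta(2^n)$. The fifth class contains the Kannai-Peleg Theorem. For this class we prove that, up to factors linear in $n$, the answer lies between $\varphi^{n/3}$ and $2^{n/3}$, where $\varphi$ is the golden ratio. The exact rate remains open. Of the 84 theorems, 78 disappear once the singletons are omitted, two force quadratically many exceptions, and four force exponentially many.

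## 1. Introduction

An agent who knows which outcomes an action may have, but not how likely they are, has to compare sets of outcomes. The theory of *ranking sets of objects* studies how such comparisons should depend on her preferences over single outcomes (Barberà, Bossert, & Pattanaik, 2004). Its best-known result is negative. *Dominance* says that a set gains from a new best element and loses from a new worst element. *Independence* says that a common new element never reverses a strict preference. Kannai and Peleg (1984) proved that no weak order satisfies both when there are at least six objects. Barberà and Pattanaik (1984) showed that three objects suffice if independence is made strict.

Geist and Endriss (2011) studied such results systematically. They proved that, for a wide class of axioms, an impossibility on a small domain persists on all larger ones. They then used a SAT solver to find all 84 minimal impossibilities that 20 standard axioms produce on up to eight objects.

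Each of these theorems says that we cannot rank *all* $2^n-1$ sets. It does not say whether the difficulty is confined to a few of them. The classical proofs, for instance, pass through singletons, so they do not exclude a ranking that treats every other set correctly. In this paper we measure the strength of an impossibility by its *exception number*, the least number of sets that must be omitted to make the axioms satisfiable. We classify the growth of this number for every combination of the 20 axioms.

The closest earlier work concerns restricted families of sets. Bossert (1995) ranks sets of a fixed cardinality. Maly and Woltran (2017) and Maly (2022) determine the complexity of recognising families on which dominance and (strict) independence can be satisfied, and Maly, Truszczyński, and Woltran (2019) study families of connected sets in graphs. We use their notion of satisfying an axiom on a family. Our question is the extremal one, for which we know of no previous superlinear lower bound. It is similar in spirit to the quantitative versions of Arrow's Theorem (Kalai, 2002; Mossel, 2012), although the methods are unrelated.

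The main difficulty is that independence turns a strict preference into a weak one, after which it cannot be applied again. We therefore cannot simply replace the objects in a known proof by large blocks. We give two ways of restoring strictness after each insertion. The first uses up a reserve of objects and shows that the Kannai-Peleg Theorem forces exponentially many exceptions. The second renews the reserve as it goes. It needs the axiom of monotone consistency and is optimal up to a constant factor. Our upper bounds come from explicit rankings. No proof relies on a computer.

Section 2 sets up the framework and states the classification. Section 3 proves the lower bounds and Section 4 the upper bounds. Section 5 combines them and returns to the 84 theorems, and Section 6 concludes. The axioms are listed in Appendix A.

## 2. Ranking Sets of Objects with Exceptions

We first define exception numbers and then state our main result.

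### 2.1 Formal Framework

The objects are $X=[n]=\{1,\dots,n\}$, with larger numbers preferred, and $\mathcal X=2^X\setminus\{\emptyset\}$. One of the 20 axioms says that the order on objects is linear. We always assume it, and $\Gamma$ denotes a set of the other 19 axioms. For a binary relation $\succeq$ on sets, $A\succ B$ means $A\succeq B$ and $B\not\succeq A$, while $A\sim B$ means $A\succeq B$ and $B\succeq A$.

Juxtaposition denotes union, so $bAB=\{b\}\cup A\cup B$. We write $A<B$ if every element of $A$ is below every element of $B$, and similarly $b<A$. The *trace* of a set on an interval is its intersection with that interval. To *rank by* a tuple of numbers is to compare the tuples lexicographically, larger being better.

An *instance* of an axiom is obtained by giving its variables values that meet its side conditions. It is a Boolean combination of statements $A\succeq B$, and it *mentions* the sets that occur in these statements. A relation satisfies $\Gamma$ *on* $\mathcal F\subseteq\mathcal X$ if it satisfies all instances that mention only members of $\mathcal F$.

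**Definition 1.** The *exception number* $e_\Gamma(n)$ is the least size of a family $\mathcal E\subseteq\mathcal X$ such that some relation satisfies $\Gamma$ on $\mathcal X\setminus\mathcal E$. We call $\Gamma$ *inconsistent* if $e_\Gamma(n)>0$ for some $n$.

Any relation on the whole of $\mathcal X$ violates at least $e_\Gamma(n)$ instances, since we could omit one set from each violated instance. Our lower bounds therefore also count violations.

On every family, (strictIND) implies (IND), which implies (topIND), (botIND) and (disIND). We call $\Gamma$ *closed* if it is closed under these implications. Taking the closure does not change $e_\Gamma$.

### 2.2 The Classification Theorem

Let $\varphi=(1+\sqrt5)/2$ and
$$\Delta=\{\text{COMPL},\text{TRANS},\text{GF1},\text{GF2},\text{topIND}\}.$$

**Theorem 1.** *Let $\Gamma$ be closed and inconsistent. The first of the following cases that applies describes $e_\Gamma(n)$ as $n\to\infty$.*

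*(a) If $\Gamma\supseteq\{\mathrm{COMPL},\mathrm{GF2},\mathrm{strictIND},\mathrm{MC}\}$, then $e_\Gamma(n)=\Theta(2^n)$.*

*(b) If $\Gamma$ includes one of*
$$\{\mathrm{GF1},\mathrm{GF2},\mathrm{strictIND}\},\qquad \Delta\cup\{\mathrm{botIND},\mathrm{MC}\},\qquad \Delta\cup\{\mathrm{disIND},\mathrm{intIND},\mathrm{MC}\},$$
*then $e_\Gamma(n)=\Theta(2^{n/2})$.*

*(c) If $\Gamma\supseteq\Delta\cup\{\mathrm{botIND}\}$, then $e_\Gamma(n)=\Omega(\varphi^{n/3}/n)$ and $e_\Gamma(n)=O(n2^{n/3})$.*

*(d) If $\Gamma$ contains* (GF2), (strictIND), (MC) *and at least one of* (STopMon) *and* (SBotMon), *then $e_\Gamma(n)=(\frac12+o(1))n^2$.*

*(e) Otherwise $e_\Gamma(n)=n-O(1)$, and for every $n$ it suffices to omit the singletons.*

The axioms of Kannai and Peleg fall under (c), where the two bases are $\varphi^{1/3}\approx1.174$ and $2^{1/3}\approx1.260$.

## 3. Lower Bounds

Call a family an *obstruction* if no relation satisfies $\Gamma$ on it. Every obstruction must contain an exception. Hence, if we have a list of $N$ obstructions and no set belongs to more than $d$ of them, then $e_\Gamma(n)\ge N/d$.

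We obtain obstructions by deriving a contradiction and collecting the sets mentioned in all branches of the derivation. In these derivations we may assume reflexivity, because adding the pairs $(A,A)$ preserves every axiom that they use.

### 3.1 Two Lemmas

The first lemma combines the reduction step of Geist and Endriss with standard double counting.

**Lemma 1.** *If $N\ge2$ and $e_\Gamma(N)>0$, then $e_\Gamma(n)\ge n-N(N-1)$.*

*Proof.* Put $K=N(N-1)$. Let $\mathcal E$ be a family of exceptions, and suppose that exactly $r$ objects have their singleton outside $\mathcal E$. If $r\le K$ we are done, so let $r>K$.

Any $N$ of these objects are order-isomorphic to $[N]$, so their nonempty subsets form an obstruction. It contains an exception of size at least two. Such an exception lies in at most $\binom{r-2}{N-2}$ of the $\binom rN$ obstructions. Thus $|\mathcal E|\ge n-r+r(r-1)/K\ge n$. □

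The second lemma says that, under monotone consistency, adding objects above the worst one does no harm.

**Lemma 2.** *Assume* (COMPL), (GF2) *and* (MC).

*(i) If $b<V$ and $T\subseteq V$, then $bV\succeq bT$, provided $V$, $bT$ and $bV$ are ranked.*

*(ii) If* (TRANS) *also holds and $b<c<T$, then $cT\succ bT$, provided $cT$, $bT$ and $bcT$ are ranked.*

*Proof.* If $bT\succeq V$, then (MC) gives $bV\succeq V$, contrary to (GF2). So $V\succeq bT$, and (MC) gives (i). For (ii), (GF2) and (i) give $cT\succ bcT\succeq bT$. □

### 3.2 The Kannai-Peleg Theorem

Like Kannai and Peleg, we compare a wide set with a narrow set inside its range, and refute both possible outcomes. Our wide set carries a reserve of objects at each end. Discarding one of them restores strictness and so permits another use of independence.

**Theorem 2.** *Let $\Gamma\supseteq\Delta\cup\{\mathrm{botIND}\}$. If $n\ge3\ell$ and $1\le k\le\ell/2$, then*
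$$e_\Gamma(n)\ge\frac13\binom{\ell-k}{k}.$$
*In particular, $e_\Gamma(n)=\Omega(\varphi^{n/3}/n)$.*

*Proof.* Given $I=\{i_1<\dots<i_k\}\subseteq[\ell-k]$, put $c_j=\ell+i_j+j$ and
$$
\begin{aligned}
W&=I, & P&=\{\ell-k+1,\dots,\ell\},\\
C&=\{c_1,\dots,c_k\}, & D&=\{c_1-1,c_1,\dots,c_k-1,c_k\},\\
Q&=\{2\ell+1,\dots,2\ell+k\},\quad & Y&=\{2\ell+k+i: i\in I\}.
\end{aligned}
$$
Then $W<P<D<Q<Y$. Since $c_{j+1}\ge c_j+2$, the set $D$ has $2k$ elements. By completeness, one of two cases holds.

*Case 1: $PDQ\succeq C$.* Repeat the following step $k$ times. Remove the lowest remaining element of $P$ from the left set, which makes the preference strict by (GF2) and transitivity. Then add the lowest unused element of $Y$ to both sets, which leaves a weak preference by (topIND). We obtain
$$DQY\succeq CY.\tag{1}$$

On the other hand, repeated use of (GF2) gives $Y\succ QY$. For $j=k,\dots,1$, add $c_j$ to both sets by (botIND), and then add $c_j-1$ to the right set, which restores strictness by (GF2). We obtain $CY\succ DQY$, contradicting (1).

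*Case 2: $C\succ PDQ$.* Repeat the following step $k$ times. Add the highest unused element of $W$ to both sets by (botIND). Then remove the highest remaining element of $Q$ from the right set, which restores strictness by (GF1). We obtain
$$WC\succ WPD.\tag{2}$$

On the other hand, repeated use of (GF1) gives $WP\succ W$. For $j=1,\dots,k$, add $c_j-1$ to the left set, so that the preference is strict by (GF1), and then add $c_j$ to both sets by (topIND). We obtain $WPD\succeq WC$, contradicting (2).

Thus each $I$ yields an obstruction. Every set in it has at least one of the following properties:

- its trace on $[1,\ell-k]$ is $W$;
- its trace on $[\ell+1,2\ell]$ is $C$ or $D$;
- its trace on $[2\ell+k+1,3\ell]$ is $Y$.

Each of these traces determines $I$. For the second, note that $C$ and $D$ have different sizes and that $C$ consists of every second element of $D$. So no set lies in more than three of the obstructions, which proves the first claim.

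Finally, $\sum_{k\ge0}\binom{\ell-k}{k}$ is the Fibonacci number $F_{\ell+1}\ge\varphi^{\ell-1}$. The second claim follows by taking $\ell=\lfloor n/3\rfloor$ and the largest term of this sum. □

### 3.3 Monotone Consistency

In the last proof, the reserves $P$ and $Q$ take up space without carrying information about $I$. With (MC), a reserve of constant size is enough, because it can be renewed. We move a preference upwards through the domain, discarding low objects and inserting high ones. The inserted objects will encode the information lost with the discarded ones.

**Theorem 3.** *Let $\Gamma\supseteq\Delta\cup\{\mathrm{MC}\}$, and suppose that $\Gamma$ contains* (botIND) *or contains both* (disIND) *and* (intIND). *If $m\ge2$ and $n\ge2m+9$, then*
$$e_\Gamma(n)\ge\frac{2^{m-1}-2}{257}.$$

*Proof.* Put $Z=\emptyset$ if $\Gamma$ contains (botIND), and $Z=\{n\}$ otherwise. By (botIND) or (intIND), respectively,
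$$S\succ T\ \text{ and }\ y<S\cup T<n\quad\text{imply}\quad ySZ\succeq yTZ.\tag{3}$$

Let $q=m+8$. Call $[8,q-1]$ the *lower zone* and $[q+1,q+m]$ the *upper zone*. Fix a nonempty proper subset $I$ of $[m]$. Let $A$ and $B$ be the set $\{7+p:p\in I\}$ and its complement in the lower zone, named so that $\{1\}A\succeq\{1\}B$. The two possible namings are two branches of the derivation.

Let $Y=\{q+p:p\in I\}$, and let $Y_j$ consist of the lowest $\min(j,|Y|)$ elements of $Y$. Let $L$ be the least integer with $6L+7\ge q$. For $0\le i\le L$ define $z_i=6i+2$ and
$$U_i=\{a\in Aq: a>6i+7\}\cup Y_{4i},\qquad V_i=\{b\in B:b>6i+7\}\cup Y_{4i}.$$
These sets are nonempty. They lie above $z_i$, because $z_L\le q$. We claim that
$$z_iU_i\succeq V_i\qquad\text{for }0\le i\le L.\tag{4}$$
Since $U_L=V_L$, this contradicts (GF2).

*Base case.* If (4) fails for $i=0$, then $B\succ\{2\}Aq$. These two sets are disjoint and lie above $1$. So either (botIND) or (disIND), followed by Lemma 2(i) and (GF1), gives
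$$\{1\}B\succeq\{1,2\}Aq\succeq\{1\}Aq\succ\{1\}A.$$
This contradicts the naming of $A$ and $B$.

*Induction step.* Assume (4) for some $i<L$. Put
$$y=6i+7,\qquad U^+=U_i\cup Y_{4i+4},\qquad V^+=V_i\cup Y_{4i+4}.$$
Then $y=z_i+5=z_{i+1}-1$ and $y<U^+\cup V^+$.

Whenever $bU\succeq V$ and $b+1<U$, Lemma 2(ii) gives $\{b+1\}U\succ V$. By (topIND) we may then add a new highest object to both sets and keep a weak preference. Starting from (4), we do this five times. We insert the at most five objects of $(Y_{4i+4}\setminus Y_{4i})\cup Z$ in increasing order, and skip the insertion when none is left. The result is
$$yU^+Z\succeq V^+Z.\tag{5}$$

Suppose that (4) fails for $i+1$, so that $V_{i+1}\succ z_{i+1}U_{i+1}$. The set $U_{i+1}$ is a final segment of $U^+$, so either the two are equal or $U_{i+1}\succ U^+$ by repeated use of (GF2). Hence
$$
\begin{aligned}
V^+Z&\succ yV^+Z &&\text{by (GF2)}\\
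&\succeq yV_{i+1}Z &&\text{by Lemma 2(i)}\\
&\succeq yz_{i+1}U_{i+1}Z\quad &&\text{by (3)}\\
&\succeq yU_{i+1}Z &&\text{by Lemma 2(i)}\\
&\succeq yU^+Z &&\text{by (3) or equality.}
\end{aligned}
$$
This contradicts (5). So (4) holds, and each $I$ yields an obstruction.

*Counting.* Call $I$ *sparse* if $|I\cap[6i]|\le4i$ for all $i\ge1$. For a uniformly random $I\subseteq[m]$, the sequence $2^{|I\cap[6i]|-4i}$ is a nonnegative supermartingale starting at $1$, because $(3/2)^6<2^4$. By the maximal inequality, it reaches $2$ with probability at most $1/2$. So there are at least $2^{m-1}-2$ sparse nonempty proper subsets of $[m]$.

Fix a set $S$. We bound the number of sparse $I$ whose obstruction contains $S$. Suppose that $S$ is mentioned in the step from $i$ to $i+1$, where we count the base case as part of step $0$. Then:

- the trace of $S$ on the upper zone is $Y_j$ for some $j$ with $4i\le j\le4i+4$;
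- on the part of the lower zone above $6i+13$, the set $S$ agrees with $A$ or with $B$.

If $Y_j=Y$, then $S$ determines $I$. Otherwise $S$ determines $j$, which leaves at most two values of $i$. Fix one of them. By sparseness, the upper trace determines $I\cap[6i]$. The lower trace leaves at most two possibilities for $I\setminus[6i+6]$. At most six positions of $I$ remain. So $S$ lies in at most $1+2\cdot2\cdot2^6=257$ of these obstructions. □

### 3.4 Strict Independence

Strict independence can be iterated, so the remaining bounds are easier. Part (ii) below is a block version of the argument of Barberà and Pattanaik (1984).

**Theorem 4.** *Let $\Gamma$ contain* (GF2) *and* (strictIND).

*(i) If $\Gamma$ contains* (COMPL) *and* (MC), *then $e_\Gamma(n)\ge2^{n-2}-1$ for $n\ge2$.*

*(ii) If $\Gamma$ contains* (GF1), *then $e_\Gamma(n)\ge2^{\lfloor(n-1)/2\rfloor}-1$.*

*(iii) If $\Gamma$ contains* (MC) *and one of* (STopMon) *and* (SBotMon), *then $e_\Gamma(n)\ge(\frac12-o(1))n^2$.*

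*Proof.* (i) Let $\emptyset\ne T\subseteq[3,n]$. By (GF2) we have $T\succ\{2\}T$, and so $\{1\}T\succ\{1,2\}T$. Lemma 2(i) gives $\{1,2\}T\succeq\{1\}T$, a contradiction. The resulting obstructions, of four sets each, are pairwise disjoint.

(ii) Let $m=\lfloor(n-1)/2\rfloor$ and $y=m+1$. For nonempty $I\subseteq[m]$, put $J=\{y+i:i\in I\}$. From $J\succ yJ$ we get $IJ\succ IyJ$ by adding the elements of $I$ one at a time. From $Iy\succ I$ we get $IyJ\succ IJ$ by adding those of $J$. This is a contradiction. Every set $S$ mentioned satisfies
$$I=\{i\in[m]:i\in S\text{ or }y+i\in S\},$$
so the obstructions are pairwise disjoint.

(iii) Take objects $a>b$ and $v$, where $v$ is below both if we use (STopMon) and above both if we use (SBotMon). Then $\{v,a\}\succ\{v,b\}$. Let $T$ consist of three objects above $a$, $b$ and $v$. Strict independence gives $vaT\succ vbT$, so (MC) gives $vabT\succeq vbT$. But $T\succ aT$ by (GF2), and strict independence gives $vbT\succ vabT$. The resulting obstruction consists of the two pairs and of subsets of $vabT$ with at least three elements.

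Fix $\varepsilon>0$, and suppose that $(\frac12-\varepsilon)n^2$ exceptions suffice for arbitrarily large $n$. Let $H$ consist of the highest $\lceil\varepsilon n/2\rceil$ objects. For large $n$, at least $\varepsilon n^2/3$ pairs avoid $H$ and are not exceptions. Group them by their lower element for (STopMon), or by their upper element for (SBotMon). By convexity there are $\Omega(n^3)$ triples $(v,a,b)$ as above, outside $H$, for which neither pair is an exception.

Choosing $T\subseteq H$ now gives $\Omega(n^6)$ distinct sets $vabT$. Each includes an exception with at least three elements, and such an exception is included in at most $n^3$ sets of size six. So there are $\Omega(n^3)$ exceptions, a contradiction. □

## 4. Rankings with Few Exceptions

Every instance of (EXT), (SDom), (SUAv), (SUAp) and (evenExt) mentions a singleton, and every instance of (STopMon) and (SBotMon) mentions a pair. These axioms become vacuous when the corresponding sets are omitted. We use this throughout the section.

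### 4.1 Two Zones and Three Zones

Let $h(A)$ be the number of elements of $A$ above $n/2$, and let $l(A)=|A|-h(A)$.

**Lemma 3.** *If $\Gamma$ lacks one of* (COMPL), (GF2), (strictIND) *and* (MC), *then $e_\Gamma(n)=O(2^{n/2})$.*

*Proof.* Split $X$ into a lower half, the objects up to $n/2$, and an upper half. Omit all sets that lie within one half and all sets of size at most two. In the remaining instances, (GF1) adds an object of the upper half and (GF2) adds one of the lower half. We choose a relation according to the missing axiom.

- Without (GF2), rank by $|A|$.
- Without (MC), rank by $h(A)-l(A)$.
- Without (COMPL), let $A\succeq B$ if $A\supseteq B$ on the upper half and $A\subseteq B$ on the lower half.
- Without (strictIND), rank by $(h(A),\min A)$.

The required order and dominance axioms are immediate. The first three relations are unaffected by adding common new objects, so they satisfy all six independence axioms. In the fourth, adding common new objects preserves $\succeq$, which gives the other five.

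Axiom (MC) is clear for the first relation. For the third, $A\succeq B$ implies that $A\cup B$ agrees with $B$ on the lower half, so $A\cup B\succeq B$. For the fourth, $A\succeq B$ implies $h(A\cup B)\ge h(A)\ge h(B)$. If both are equalities, then $\min A\ge\min B$ and $A\cup B\sim B$. □

Without (MC) and (strictIND) we can do exponentially better. Independence allows a preference to reverse in two steps, by way of a tie. We use this to let the objects of a middle zone change from harmful to helpful.

**Theorem 5.** *If $\Gamma$ contains neither* (MC) *nor* (strictIND), *then $e_\Gamma(n)=O(n2^{n/3})$.*

*Proof.* Split $X$ into intervals $S<M<T$ of size at most $\lceil n/3\rceil$. Let $s(A)$, $m(A)$ and $t(A)$ count the elements of $A$ in these intervals. Rank by
$$\bigl(-s(A),\ t(A),\ \sigma(s(A))\,m(A)\bigr),\qquad\text{where }\sigma(s)=\begin{cases}-1&\text{if }s=0,\\0&\text{if }s=1,\\1&\text{if }s\ge2.\end{cases}$$

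This weak order satisfies (IND) and (intIND) on all of $\mathcal X$. If $A\succ B$ is decided by the first two coordinates, then adding common new objects preserves it. Otherwise $A$ and $B$ agree in $s$ and $t$, and $m(A)\ne m(B)$. A reversal then requires $\sigma$ to change from $-1$ to $1$, so two objects of $S$ must be added. This cannot happen in (IND). Nor can it happen in (intIND), where one of the two new objects is above $A\cup B$, which meets $M$.

Now consider dominance for a set $A$ and a new object $x$. If $x<A$ and $x\in S$, then (GF2) holds. It also holds if $x\in M$, since then $s(A)=0$. So (GF2) can fail only when $xA\subseteq T$. Similarly, (GF1) can fail only when $Ax\subseteq S$, or when $x\in M$, $t(A)=0$ and $s(A)\le1$.

We therefore omit the subsets of $S$, the subsets of $T$, the sets with $t=0$ and $s\le1$, and the sets of size at most two. There are at most $2^{|S|}+2^{|T|}+(|S|+1)2^{|M|}+n^2$ of these. □

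### 4.2 Omitting Only the Singletons

Table 1 defines ten relations on the sets with at least two elements. We write $\max_2A$ and $\min_2A$ for the second highest and second lowest element of $A$. We put $g(A)=\max A$ if $|A|=2$, and $g(A)=n+1$ otherwise.

Several of the relations are familiar. Besides the additive rankings $R_1$ and $R_2$, the relation $R_4$ appears in Maly (2022, Example 5), $R_9$ is the min-max ordering (Bossert, Pattanaik, & Xu, 2000; Arlegi, 2003), and $R_{10}$ is a lexicographic extension of the kind studied by Pattanaik and Peleg (1984).

| | Definition | Axioms not claimed |
|---|---|---|
| $R_1$ | rank by $\sum_{a\in A}2^a$ | GF2 |
| $R_2$ | rank by $-\sum_{a\in A}2^{-a}$ | GF1, MC |
| $R_3$ | $A\succeq B$ iff $A\subseteq B$ | COMPL, GF1, STopMon, SBotMon |
| $R_4$ | $A\succeq B$ iff $\min A\ge\min B$ and $\max A\ge\max B$ | COMPL, strictIND |
| $R_5$ | $A\succeq B$ unless $B\succ A$ in $R_4$ | TRANS, strictIND |
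| $R_6$ | rank by $(\min A,g(A))$ | GF1, strictIND |
| $R_7$ | rank by $(\max A,\max_2A,\min A)$ | topIND, IND, strictIND |
| $R_8$ | rank by $(\min A,\min_2A,\max A)$ | MC, botIND, IND, strictIND |
| $R_9$ | rank by $(\min A,\max A)$ | disIND, botIND, IND, strictIND |
| $R_{10}$ | rank by the decreasing list of elements, followed by $\infty$ | intIND, botIND, IND, strictIND |

Table 1: Ten relations on the sets with at least two elements.

**Lemma 4.** *For every $n$, each relation in Table 1 satisfies, on the sets with at least two elements, all axioms other than those listed in its row.*

*Proof.* The claimed order axioms, dominance axioms, (STopMon) and (SBotMon) can be read off the definitions. Here $R_5$ has the same strict part as $R_4$. For $R_7$ and $R_8$ we use that a new lowest (highest) object leaves the two highest (lowest) elements unchanged. It remains to check independence and (MC).

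*$R_1$, $R_2$, $R_3$.* Common new objects do not affect comparisons. For (MC), note that $R_1$ is monotone under inclusion, and that in $R_3$ the premise gives $A\cup B=B$.

*$R_4$, $R_5$.* Adding common objects preserves weak preference in $R_4$, which implies weak preference in $R_5$. This gives the independence axioms for both. If $A\succeq B$ in $R_4$, then $A\cup B$ has the same minimum as $B$ and no smaller maximum, so (MC) holds. If $B\succ A\cup B$ in $R_4$, then $\max A\le\max B$ and $\min A<\min B$, so $B\succ A$ in $R_4$. This is the contrapositive of (MC) for $R_5$.

*$R_6$.* Let $A\succeq B$, so that $\min A\ge\min B$. Adding common new objects preserves this inequality and makes both values of $g$ equal to $n+1$. For (MC), we have $\min(A\cup B)=\min B$ and $g(A\cup B)\ge g(B)$.

*$R_7$.* Write $\tau(A)=(\max A,\max_2A)$, and let $A\succ B$. A common new lowest object leaves $\tau$ unchanged and equalises the minima, which gives (botIND). In (intIND), the new tuples are $(x,\max A,y)$ and $(x,\max B,y)$, and $\max A\ge\max B$.

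If $A$ and $B$ are disjoint, then $\max A>\max B$. After adding $x$, the set $Ax$ wins in the first coordinate if $x<\max A$, and in the second otherwise. This gives (disIND).

For (MC), $A\succeq B$ implies $\tau(A\cup B)\ge\tau(A)\ge\tau(B)$. If both are equalities, then $\min A\ge\min B$ and $A\cup B\sim B$.

*$R_8$.* This relation arises from $R_7$ by reversing both the order on objects and the ranking. That operation exchanges (botIND) and (topIND), and preserves (disIND) and (intIND).

*$R_9$.* Let $A\succeq B$, so that $\min A\ge\min B$. A common new highest object keeps the minima and equalises the maxima, which gives (topIND). In (intIND) the new sets are tied. For (MC), $A\cup B$ has the same minimum as $B$ and no smaller maximum.

*$R_{10}$.* A common new highest object prefixes both lists, which gives (topIND). The argument for (disIND) is the same as for $R_7$. For (MC), let $A\succeq B$. If $A\subseteq B$ there is nothing to prove. Otherwise the two lists first differ at objects $a\in A$ and $b\in B$ with $a>b$. The list of $A\cup B$ then starts with their common prefix followed by $a$, so $A\cup B\succ B$. □

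## 5. The Classification and Its Consequences

We now check that our bounds cover every combination of axioms, and then apply them to the known theorems.

### 5.1 Proof of Theorem 1

Case (a) follows from Theorem 4(i) and the trivial bound $e_\Gamma(n)<2^n$. In case (b), the lower bound is Theorem 4(ii) or Theorem 3. The upper bound is Lemma 3, which applies because (a) does not. In case (c), $\Gamma$ contains neither (MC) nor (strictIND), because (b) does not apply. Theorems 2 and 5 then give the two bounds.

Suppose that none of (a), (b) and (c) applies. If $\Gamma$ lacks (GF2), we use $R_1$. So assume that it contains (GF2).

*Suppose that $\Gamma$ contains* (strictIND). Then it lacks (GF1). If it also lacks (MC), we use $R_2$. Otherwise it lacks (COMPL), and we use $R_3$. If $\Gamma$ then contains (STopMon) or (SBotMon), we are in case (d) and omit the pairs as well as the singletons. This costs $n+\binom n2$ exceptions, which matches Theorem 4(iii).

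*Suppose that $\Gamma$ lacks* (strictIND). If it lacks (COMPL), (TRANS), (GF1) or (topIND), we use $R_4$, $R_5$, $R_6$ or $R_7$, respectively. Otherwise $\Gamma\supseteq\Delta$. It then lacks (botIND), because (c) does not apply. It also lacks one of (MC), (disIND) and (intIND), because (b) does not apply. We use $R_8$, $R_9$ or $R_{10}$, respectively. Whenever we use one of $R_7,\dots,R_{10}$, closedness ensures that $\Gamma$ lacks (IND).

By Lemma 4, omitting the singletons therefore suffices in case (e). Lemma 1 gives the matching lower bound. □

### 5.2 The 84 Impossibility Theorems

Table 2 applies Theorem 1 to the list of Geist and Endriss (2011, Table 1), using their numbering.

| No. | Axioms | Exceptions forced |
|---|---|---|
| 4 | COMPL, GF2, strictIND, MC | $2^{n-2}-1$ |
| 3 | GF1, GF2, strictIND | $\Theta(2^{n/2})$ |
| 57, 61 | COMPL, TRANS, GF1, GF2, with IND or with topIND and botIND | between $\varphi^{n/3-o(n)}$ and $2^{n/3+o(n)}$ |
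| 7, 8 | GF2, strictIND, MC, with SBotMon or STopMon | $(\frac12+o(1))n^2$ |
| the other 78 | | $n-O(1)$ |

Table 2: Exception numbers of the 84 theorems.

The first entry is exact for $n\ge2$. To attain it, omit the nonempty subsets of $[3,n]$ and divide the other sets into two indifference classes, with the sets containing $1$ in the lower class. The only remaining instances of (GF2) add the object $1$, and (strictIND) and (MC) are immediate.

Logical minimality turns out to be a poor guide to the number of exceptions. Impossibility No. 3 follows from No. 1, which has (SDom) in place of dominance. Yet No. 3 forces $\Theta(2^{n/2})$ exceptions and No. 1 at most $n$. Likewise, No. 81 consists of $\Delta$, (disIND) and (intIND), and forces at most $n$ exceptions. Adding (MC), which is redundant for the impossibility itself, raises this to $\Theta(2^{n/2})$.

### 5.3 Ranking Only Large Sets

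One might hope to avoid an impossibility by applying the axioms only to sets with many elements. Our results say exactly when this works.

**Corollary 1.** *In cases (a), (b) and (c) of Theorem 1, for every fixed $k$ and all sufficiently large $n$, no relation satisfies $\Gamma$ on the sets with at least $k$ elements. In cases (d) and (e), for every $n$, some relation satisfies $\Gamma$ on the sets with at least three elements.*

*Proof.* There are only polynomially many sets with fewer than $k$ elements, which gives the first claim. The second was shown in Section 5.1. □

For the axioms of Kannai and Peleg, the critical domain size is linear in $k$. The case $k=1$ of the following impossibility is their theorem.

**Corollary 2.** *On the sets with at least $k$ elements, no weak order satisfies* (GF1), (GF2) *and* (IND) *if $n\ge6k$. Some weak order does if $n\le3k-1$.*

*Proof.* Take $\ell=2k$ in the proof of Theorem 2. Every set mentioned there has at least $k$ elements. For the second claim, use the ranking of Theorem 5 with $|S|=|T|=k$ and $|M|=k-1$, restricted to $n$ objects. In each failure of dominance listed in that proof, $|A|\le k-1$. □

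## 6. Conclusion

We have classified all inconsistent combinations of the 20 axioms by the number of exceptions they force. Most of the known impossibilities depend on the singletons. The Kannai-Peleg Theorem is among the few that survive the removal of any subexponential family of sets. Even so, unless the axioms include those of Impossibility No. 4, all but an $O(2^{-n/2})$ fraction of the sets can be ranked.

Our bounds match up to constant factors in four of the five classes. In the Kannai-Peleg class they do not. We know that the growth is exponential, and exponentially slower than under strict independence, but we have not determined its rate. Nor do we know whether the rate is the same for (IND) as for (topIND) and (botIND) together.

## Appendix A. List of Axioms

These are the axioms of Geist and Endriss (2011), apart from the linearity of the order on objects. The variables $A,B,C$ range over $\mathcal X$ and $x,y,z$ over $X$. In the six independence axioms, the added objects lie outside $A\cup B$.

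| Axiom | Statement |
|---|---|
| REFL | $A\succeq A$ |
| COMPL | $A\succeq B$ or $B\succeq A$, for $A\ne B$ |
| TRANS | $A\succeq B$ and $B\succeq C$ imply $A\succeq C$ |
| EXT | $\{x\}\succeq\{y\}$ iff $x\ge y$ |
| SDom | $\{x\}\succ\{x,y\}$ and $\{x,y\}\succ\{y\}$, for $x>y$ |
| GF1 | $Ax\succ A$, for $x>A$ |
| GF2 | $A\succ Ax$, for $x<A$ |
| IND | $A\succ B$ implies $Ax\succeq Bx$ |
| strictIND | $A\succ B$ implies $Ax\succ Bx$ |
| topIND | (IND) for $x>A\cup B$ |
| botIND | (IND) for $x<A\cup B$ |
| disIND | (IND) for $A\cap B=\emptyset$ |
| intIND | $A\succ B$ implies $yAx\succeq yBx$, for $y<A\cup B<x$ |
| SUAv | $\{y\}\succ\{x,z\}$, for $x>y>z$ |
| SUAp | $\{x,z\}\succ\{y\}$, for $x>y>z$ |
| STopMon | $\{x,z\}\succ\{y,z\}$, for $x>y>z$ |
| SBotMon | $\{x,y\}\succ\{x,z\}$, for $x>y>z$ |
| evenExt | $Ax\sim\{x\}$ and $Ay\sim\{y\}$ imply $Axy\sim\{x,y\}$, for $A$ of even size and $x,y\notin A$ |
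| MC | $A\succeq B$ implies $A\cup B\succeq B$ |

Axioms (GF1) and (GF2) together are dominance, also called the Gärdenfors principle. Axiom (MC) is monotone consistency (Arlegi, 2003).
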